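# Limits of Fixed-Point Methods for Multichain Problems: A Tight $n^{-2/3}$ Rate for Stochastic Games with Bounded Deviation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a multichain average-reward Bellman equation can be solved when value iteration (VI) estimates the gain quickly, in the sense that the $k$th iterate always lies within distance $D$ of $k$ times the gain. Under a stronger commutativity hypothesis, Zurek and Chen obtained $O(1/n)$ fixed-point error from $n$ evaluations of any nonexpansive operator. We determine what the bound $D$ alone allows, for $1\le D\le n$ and unrestricted dimension.

For Markov decision processes (MDPs), their algorithm still has error $O(D/n)$. For turn-based stochastic games and robust MDPs with rewards in $[-1,1]$, the minimax error is instead $\Theta((D/n)^{2/3})$. The lower bound uses $O(n^2)$ states and holds for every randomized algorithm that accesses the operator only through evaluations, with no span condition. Methods whose outputs have norm $O(n)$, including theirs, cannot improve on $\sqrt{D/n}$ in the worst case. Given $D$, the optimal rate is attained by anchoring Halpern iteration far beyond the computed VI trajectory. For general nonexpansive operators with $\|L(0)\|\le1$, the minimax error is $\Theta((D/n)^{1/3})$.

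## 1 Introduction

In a multichain average-reward problem the optimal gain $\rho$ depends on the initial state, and the Bellman operator $L$ usually has no fixed point. Two basic tasks arise. One is to estimate $\rho$, which VI does through the normalized iterate $L^{(n)}(0)/n$. The other is to solve the Bellman equation approximately, that is, to find $z$ with $L(z)\approx z+\rho$. A solution to the second task also solves the first, since one more evaluation gives $L(z)-z$.

Zurek and Chen (2025) showed that both tasks admit an $O(1/n)$ rate in multichain MDPs. Their algorithm estimates the gain by VI and then runs Halpern iteration on the shifted operator. Its analysis extends to any nonexpansive operator with a property they call restricted commutativity. They also introduce sharper complexity parameters for MDPs, and they remark, after their Lemma 3.3, that the Halpern phase succeeds because the VI iterate is close to $n\rho$.

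This suggests a natural final form for their results. The fixed-point error would be $O(D/n)$, where $D$ is simply the largest distance between $L^{(k)}(0)$ and $k\rho$. Solving the Bellman equation would then cost no more than estimating the gain by VI.

In this paper we show that this statement is true for MDPs and false once an adversary is added. In stochastic games and robust MDPs with rewards in $[-1,1]$, VI estimates the gain to accuracy $\varepsilon$ in $D/\varepsilon$ evaluations. Reaching fixed-point error $\varepsilon$ takes $\Theta(D/\varepsilon^{3/2})$ evaluations in the worst case, for $D\ge1$ and small $\varepsilon$.

### 1.1 Problem setup

Let $X$ be a real Banach space and let $L:X\to X$ be nonexpansive. Write $x_k=L^{(k)}(0)$ for the VI iterates. We say that $L$ has *gain* $\rho\in X$ and *deviation* at most $D$ if
$$
\|x_k-k\rho\|\le D\qquad\text{for all }k\ge0. \tag{1}
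$$
The *fixed-point error* of $z\in X$ is
$$
\operatorname{err}(z)=\|L(z)-z-\rho\|.
$$
Let $\mathcal N(D)$ be the class of nonexpansive operators, on any Banach space, that satisfy (1) and $\|L(0)\|\le1$. In this class $\|x_{k+1}-x_k\|\le1$ and $\|\rho\|\le1$.

**Bellman operators.** A (turn-based stochastic) *game* has finitely many states and actions. Its operator on $(\mathbb R^{\mathcal S},\|\cdot\|_\infty)$ is
$$
L(V)(s)=\max_{a\in\mathcal A(s)}\ \min_{b\in\mathcal B(s,a)}\big\{r(s,a,b)+P_{sab}V\big\},
$$
where each $P_{sab}$ is a probability distribution on $\mathcal S$.

If the rewards do not depend on $b$, the game is a *robust MDP* with $(s,a)$-rectangular polytopic transition uncertainty. If the minimizer has no choices, it is an MDP, and $\rho$ is its optimal gain $\rho^\star$. We write $\mathcal G(D,R)$ for the games in $\mathcal N(D)$ with rewards in $[-R,R]$. The main case is $R=1$, where $\|L(0)\|_\infty\le1$ is automatic.

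**Algorithms.** An *$n$-query algorithm* knows the space and the parameters of the class. It evaluates $L$ at up to $n$ points, chosen adaptively and possibly at random, and outputs a point $z$. The queries are otherwise unrestricted, and $\rho$ is not given.

**Complexity parameters for MDPs.** We write $\|v\|_{\rm sp}=\max v-\min v$. The vector $h^{\pi^\star}$ is the bias of a Blackwell-optimal policy, and $\rho^\pi$ is the gain of a policy $\pi$. The *gain-dropping time* $\mathsf T_{\rm drop}$ of Zurek and Chen is the largest expected number of steps with $P_{sa}\rho^\star<\rho^\star(s)$, over all policies and initial states.

### 1.2 Prior work and its limitations

We describe the two closest results here and discuss others in Appendix B. The first is Theorem H.5 of Zurek and Chen (2025), specialized to the initial point $0$.

**Proposition 1.1.** *Suppose that $L$ is nonexpansive and that for some $x^\star$,*
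$$
L(x^\star+\alpha\rho)=x^\star+(\alpha+1)\rho\qquad\text{for all }\alpha\ge0. \tag{2}
$$
*Then approximately shifted Halpern iteration makes $2n$ queries and outputs $z_n$ with*
$$
\operatorname{err}(z_n)\le\frac{13+35/n+20/n^2}{n}\,\|x^\star\|.
$$

Condition (2) is restricted commutativity. It is stated there for all real $\alpha$, but only $\alpha\ge0$ is used. It implies (1) with $D=2\|x^\star\|$. Every game satisfies (2) for some $x^\star$ (Kohlberg, 1980), so every game has finite deviation. However, $\|x^\star\|$ can be far larger than $D$.

For MDPs, Zurek and Chen address this with a second, discounted algorithm. Its policy suboptimality is $O((\mathsf T_{\rm drop}+1)(M+1)/n)$, where
$$
M=\min\big\{\|x^\star\|_{\rm sp},\ \|h^{\pi^\star}\|_{\rm sp}+\mathsf T_{\rm drop}+\|h^{\pi^\star}\|_{\rm sp}\mathsf T_{\rm drop}\big\}.
$$
Their Lemmas J.7 and J.8 show that (1) holds with $D=M$. Thus both $2\|x^\star\|$ and $M$ are upper bounds on the deviation.

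The relevant lower bound is Theorem 4 of Lee and Ryu (2025).

**Proposition 1.2.** *For each $n$ there is a single-action MDP satisfying (2) on which every sequence with $z_0=0$ and $z_{t+1}\in\operatorname{span}\{L(z_i)-z_i:i\le t\}$ has $\operatorname{err}(z_n)\ge2\|x^\star\|_\infty/(n+1)$.*

The same theorem gives the same bound for gain estimation, so it does not separate the two tasks. It also applies only under the span condition.

### 1.3 Our contributions

Our main result is the lower bound in Theorem 2.1. Corollary 3.4 matches it up to constants, jointly in the query budget, the deviation, the reward bound and the permitted norm of the output. Theorem 3.5 treats MDPs. The table lists the principal cases, for $1\le D\le n$ and unrestricted dimension.

| Operators with deviation at most $D$ | Best worst-case error with $\Theta(n)$ queries |
|---|---|
| MDPs | $O(D/n)$ |
| Games or robust MDPs with rewards in $[-1,1]$ | $\Theta\big((D/n)^{2/3}\big)$ |
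| The same, with outputs restricted to norm at most $2n$ | $\Theta\big((D/n)^{1/2}\big)$ |
| All of $\mathcal N(D)$ | $\Theta\big((D/n)^{1/3}\big)$ |

In every row, VI estimates the gain to within $D/n$.

## 2 Lower bounds for multichain games

### 2.1 Main lower bound

Fix an integer $n\ge1$ and parameters
$$
1\le D\le n,\qquad R\ge1,\qquad 2n\le U\le\infty. \tag{3}
$$
Here $U$ bounds the norm of the output, and $U=\infty$ means that there is no restriction. Define
$$
\varepsilon^\star=\min\left\{\Big(\frac Dn\Big)^{1/3},\ \max\Big\{R^{1/3}\Big(\frac Dn\Big)^{2/3},\ \sqrt{\frac{RD}{U}}\Big\}\right\}.
$$

**Theorem 2.1.** *Under (3), there is a distribution over games in $\mathcal G(D,R)$, on a common set of $O(Rn^2)$ states, with the following property. For every randomized $n$-query algorithm, with probability at least $9/10$ the output $z$ satisfies*
$$
\|z\|_\infty>U\qquad\text{or}\qquad \operatorname{err}(z)\ge\varepsilon^\star/100 .
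$$
*If $R=1$, the same holds for a distribution over robust MDPs in $\mathcal G(D,1)$, with $2400$ in place of $100$.*

With $U=\infty$, the choice $R=1$ gives the rate $(D/n)^{2/3}$. The choice $R=n/D$ gives $(D/n)^{1/3}$, which is therefore a lower bound for $\mathcal N(D)$. Finite values of $U$ give a stronger bound for standard methods.

**Corollary 2.2.** *Let $1\le D\le n$. On robust MDPs in $\mathcal G(D,1)$, the algorithm of Proposition 1.1 has worst-case error $\Omega(\sqrt{D/n})$. So does the $n$th iterate of any query method in which $z_0=0$ and $z_{t+1}$ is a convex combination of $0,L(z_0),\dots,L(z_t)$.*

The second class contains standard, relaxed and anchored VI.

### 2.2 The hard instances

Set
$$
N=\Big\lceil\frac6{\varepsilon^\star}\Big\rceil,\quad K=\lceil RDN^2\rceil,\quad c=\frac1{7N},\quad d=\frac cD,\quad \theta=\frac Dn,\quad W=\big\lceil\log_2\big(10(n+1)^2\big)\big\rceil .
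$$
The game has two absorbing states $\oplus$ and $\ominus$, with rewards $+1$ and $-1$. We call $u=(V(\oplus)-V(\ominus))/2$ the *position* of a vector $V$. The iterate $x_k$ has position $k$, but an algorithm may output a vector at any position. We need an obstruction at every one of them.

**Ladders.** For each integer $\tau\in[-K,K]$ there is a ladder with rungs $(\tau,i)$, $-N\le i\le N$. Rung $N$ is identified with $\oplus$, and rung $-N$ with $\ominus$. Write $V_i=V(\tau,i)$ and define the concave profile
$$
p_i=\frac{\tau i}{N}+D(N^2-i^2).
$$
At a rung with $|i|<N$ the maximizer has two actions.

- *Stay* pays $i/N$ and remains at rung $i$.
- *Bet* lets the minimizer choose $j\in\{i-1,i,i+1\}$. It pays $i/N+c+d(p_i-p_j)$, moves to rung $j$ with probability $d$, and otherwise remains at rung $i$.

Hence $L(V)_i=i/N+V_i+B_i(V)$, with the bonus
$$
B_i(V)=\max\Big\{0,\ c+d\min_{|j-i|\le1}\big[(V_j-p_j)-(V_i-p_i)\big]\Big\}\in[0,c]. \tag{4}
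$$

VI moves through the positions and collects each rung's bonus only briefly, so its deviation stays small. An approximate fixed point must reduce all the bonuses at a single position. At position $\tau$, this forces it to lie above the whole profile, whose middle rung has height $DN^2$.

**Selector.** Define
$$
q_0(V)=\frac{V(\oplus)+V(\ominus)}2,\qquad
g_0(V)=\max\Big\{\max_{|\tau|\le K}V(\tau,0),\ q_0(V)+\theta|u|\Big\}.
$$
The last term is the larger of the two averages $\frac{1\pm\theta}2V(\oplus)+\frac{1\mp\theta}2V(\ominus)$. The gap $g_0-q_0$ is large at every approximate fixed point. The ladders ensure this when $|u|\le K$, and the term $\theta|u|$ does so otherwise.

**Hidden chain.** There are $n+1$ layers, each consisting of $W$ pairs of states. One state in each pair is *marked*, independently and uniformly at random. The marks are the only randomness in the instance. For $1\le j\le n+1$ let
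$$
q_j(V)=\max_{\text{pairs in layer }j}\ \min_{s\in\text{pair}}V(s),\qquad
g_j(V)=\max\Big\{q_j(V),\ \min_{s\text{ marked in layer }j}V(s)\Big\}.
$$
For a state $s$ in layer $j$, put
$$
L(V)(s)=\begin{cases}g_{j-1}(V)&\text{if $s$ is marked},\\ q_{j-1}(V)&\text{otherwise}.\end{cases}
$$
Each expression is a maximum of minima of averages of $V$, so it describes a game move with zero reward. We say that $V$ *opens* layer $j$ if $g_j(V)>q_j(V)$.

Theorem 2.1 follows from three properties of this game, after rescaling by $1/2$.

**Lemma 2.3.** *For every choice of marks, $\|L(0)\|_\infty\le1$, the rewards lie in $[-2R,2R]$, and the deviation is at most $2D$. The gain is $i/N$ at rung $i$, $\theta$ at marked states, and $0$ at unmarked states of the chain.*

**Lemma 2.4.** *If $\|z\|_\infty\le2U$ and $\operatorname{err}(z)<c$, then $z$ opens layer $n+1$.*

**Lemma 2.5.** *The output of any $n$-query algorithm opens layer $n+1$ with probability at most $1/10$.*

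## 3 Matching value-iteration methods

### 3.1 Extrapolating the anchor

Theorem 2.1 shows that when $n/D$ is large, an optimal method for $\mathcal G(D,1)$ must output vectors of norm $\Omega(n^{4/3}D^{-1/3})$. We therefore add one parameter to the algorithm of Zurek and Chen: the position $u$ of its anchor. The choice $u=n$ recovers their method.

> **Algorithm 1: Shifted Halpern Iteration with an Extrapolated Anchor**
>
> **Input:** integers $n\ge1$ and $u\ge n$.
>
> 1. Compute $x_n=L^{(n)}(0)$. Set $\widehat\rho=x_n/n$ and $z_0=u\widehat\rho$.
> 2. For $t=0,\dots,n-1$, set $z_{t+1}=(1-\beta_{t+1})z_0+\beta_{t+1}\big(L(z_t)-\widehat\rho\big)$, where $\beta_t=t/(t+2)$.
> 3. Return $z_n$.

Under (1) alone, $L-\rho$ need not have a fixed point near the anchor. We compare the iterates with a regularized fixed point instead. For an integer $m\ge1$, let $y$ be the unique solution of
$$
y=(1-\gamma)\,u\rho+\gamma\,(L(y)-\rho),\qquad \gamma=\frac m{m+1}, \tag{5}
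$$
which exists because the right side is a contraction. Put $\delta(u,m)=\|y-u\rho\|$. Equation (5) is equivalent to $y-u\rho=m(L(y)-y-\rho)$, so $\operatorname{err}(y)=\delta(u,m)/m$.

**Lemma 3.1.** *Let $L$ be nonexpansive and satisfy (1). For any $m\ge1$, write $\delta=\delta(u,m)$ and*
$$
E=\frac{8\delta}n+\frac{2\delta}m+\frac{8uD}{n^2}+\frac{3D}n .
$$
*Then the output of Algorithm 1 satisfies $\operatorname{err}(z_n)\le E$ and $\|z_n-u\rho\|\le nE/4$.*

**Lemma 3.2.** *Suppose that (1) holds.*

*(a) If $L\in\mathcal G(D,R)$ with $R\ge1$ and $1\le D\le u$, then $\delta(u,m)\le10D$ for $m=\lceil\sqrt{Du/R}\rceil$.*

*(b) If $L\in\mathcal N(D)$ and $1\le D\le n$, then $\delta(n,n)\le11D^{1/3}n^{2/3}$.*

*(c) If $L$ is the Bellman operator of an MDP, then $\delta(n,n)\le2D$.*

Substituting parts (a) and (b) into Lemma 3.1 gives the following guarantees.

**Theorem 3.3.** *Let $1\le D\le n$ and $R\ge1$. On every game in $\mathcal G(D,R)$ and for every integer $u\ge n$, Algorithm 1 satisfies*
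$$
\operatorname{err}(z_n)\le20\sqrt{\frac{RD}{u}}+91\,\frac{uD}{n^2}.
$$
*On every operator in $\mathcal N(D)$, the choice $u=n$ gives $\operatorname{err}(z_n)\le121\,(D/n)^{1/3}$.*

The two terms correspond to the two obstructions in Section 2.2. Moving the anchor outward weakens the ladders, but it multiplies the error of $\widehat\rho$ by $u$. The terms balance at $u=n(Rn/D)^{1/3}$.

**Corollary 3.4.** *Under (3), there is a deterministic $2n$-query algorithm, using the values of $D$, $R$ and $U$, whose output satisfies $\|z\|_\infty\le U$ and $\operatorname{err}(z)\le131\,\varepsilon^\star$ on every game in $\mathcal G(D,R)$.*

### 3.2 Consequences for multichain MDPs

For MDPs, no extrapolation or tuning is needed.

**Theorem 3.5.** *Consider a finite MDP with rewards in $[0,1]$ and deviation at most $D$. For any $n\ge1$, run Algorithm 1 with $u=n$, and let $\pi$ be a deterministic policy that is greedy for $z_n$. Then*
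$$
\operatorname{err}(z_n)\le\frac{31D}{n},\qquad \|\rho^\star-\rho^\pi\|_\infty\le(48\,\mathsf T_{\rm drop}+31)\frac Dn .
$$

Since we may take $D=M$, the undiscounted algorithm of Zurek and Chen also attains the guarantee of their discounted algorithm, up to constants. By Proposition 1.2, the order $D/n$ cannot be improved under the span condition.

The deviation can be arbitrarily smaller than $M$. Take absorbing states $0$ and $1$ with rewards $0$ and $1$, fix $\alpha\in(0,1/2)$, and add two states.

- At $s$, one action pays $0$ and reaches state $1$ with probability $1/2$. The other pays $1$ and reaches it with probability $1/2-\alpha$. Both otherwise reach state $0$.
- At $s'$, one action pays $1$ and moves to state $1$. The other pays $0$, moves to state $0$ with probability $\alpha$, and otherwise stays.

Then $x_k(s')=k$ and $|x_k(s)-k/2|\le1/2$, so (1) holds with $D=1/2$. However, (2) forces $x^\star(1)-x^\star(0)\ge1/\alpha$, and $\mathsf T_{\rm drop}=1/\alpha$. Hence $M\ge1/\alpha$.

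## 4 Conclusion and limitations

We determined how far restricted commutativity can be replaced by the deviation bound that it implies. The $1/n$ rate survives for MDPs. The optimal exponent becomes $2/3$ for games and robust MDPs with bounded rewards, and $1/3$ for general nonexpansive operators.

Our lower bound concerns fixed-point error, and we make no claim about the suboptimality of strategies in games. It requires a state space that grows with $n$, and it does not apply to algorithms that read transition probabilities or individual action values. The optimal anchor depends on $D$ and $R$. We leave open the rate for games with deterministic transitions.

## A Guide to appendices

Appendix B discusses further literature and the origins of our techniques. Appendix C proves the results of Section 2, and Appendix D proves those of Section 3. A scalar added to a vector in $\mathbb R^{\mathcal S}$ stands for that multiple of the all-ones vector.

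## B Related work

**Halpern iteration.** For operators with a fixed point, the $O(1/n)$ residual bound is due to Sabach and Shtern (2017). Contreras and Cominetti (2023) and Bravo, Cominetti and Lee (2026) study optimal bounds in normed spaces. Park and Ryu (2023) give rates and lower bounds for operators without fixed points in Hilbert spaces. Our Lemma 3.1 adapts the argument of Sabach and Shtern, as used in Appendix H of Zurek and Chen, to an approximate fixed point.

**Robust MDPs.** Wang and Atia (2026) extend the algorithm of Zurek and Chen to compact rectangular uncertainty sets. Their bounds involve the defect of an asymptotically affine trajectory, and they give examples in which the gain estimate converges slowly. In our instances the gain estimate has error $D/n$, and the difficulty lies in solving the Bellman equation.

**Finite-horizon and discounted values.** When $u=m$, the solution of (5) is a rescaled discounted value. Lemma 3.2 is thus related to the Tauberian theorem of Ziliotto (2016). The scaling inequality in part (a) is his Assumption 1, and the comparison with a block of rescaled VI iterates follows the idea of his proof. Norming functionals, used in part (b), are a classical tool for nonexpansive orbits (Kohlberg and Neyman, 1981). Taking a limit superior along a bounded orbit, as in part (c), is also standard (see Gaubert and Gunawardena, 2004).

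**Oracle lower bounds.** Arranging that each query reveals one new piece of the instance goes back to Nemirovski and Yudin (1983). See Carmon et al. (2020) for a version against randomized algorithms. Our hidden chain implements this principle with max–min moves.

## C Proofs of the lower bounds

### C.1 Proof of Lemma 2.3

*Rewards.* At an interior rung, $|i|/N+c\le1$. By (4), $|L(0)_i|\le1$. Also $L(0)$ is $\pm1$ on the absorbing states and $0$ on the chain. Next,
$$
p_{i\pm1}-p_i=\pm\frac\tau N\mp2Di-D. \tag{6}
$$
Since $K\le2RDN^2$, we have $d|p_{i\pm1}-p_i|\le d(K/N+2DN)\le(2R+2)/7\le R$. All rewards therefore lie in $[-2R,2R]$.

*Ladders.* Fix $\tau$ and write $x_k(\tau,i)=ki/N+e_k(i)$. Then $e_k(\pm N)=0$, and $e_k(i)=\sum_{l<k}B_i(x_l)\ge0$ at interior rungs. We show by induction that $e_k\le D$.

Suppose this holds up to time $k$, and fix an interior rung $i$. For $l\le k$ put $t_l=(l-\tau)/N+2Di$. By (6),
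$$
(x_l-p)_{i\pm1}-(x_l-p)_i=\pm t_l+D+e_l(i\pm1)-e_l(i)\le\pm t_l+2D .
$$
Since $c/d=D$, the bonus $B_i(x_l)$ can be positive only if $|t_l|<3D$. This confines $l$ to an interval of length $6ND$, which contains at most $6ND+1\le7ND$ integers. Hence $e_{k+1}(i)\le7NDc=D$.

*Chain.* It follows that $q_0(x_k)=0$ and $\theta k\le g_0(x_k)\le\theta k+D$. By induction on $k$, the vector $x_k$ equals $0$ on unmarked states and equals $g_0(x_{\max\{k-j,0\}})\ge0$ on the marked states of layer $j$. Indeed, for such a vector $q_j$ is $0$ and $g_j$ is the common value of the marked states in layer $j$.

The marked value minus $\theta k$ thus lies in $[-\theta(n+1),D]\subseteq[-2D,D]$. This proves the claims about the gain and the deviation. ∎

### C.2 Proof of Lemma 2.4

Let $u$ be the position of $z$, so that $|u|\le2U$. Adding a constant to $z$ does not change its position, its error or the differences $g_j(z)-q_j(z)$. We may therefore assume that $z(\oplus)=u$ and $z(\ominus)=-u$. Write $\kappa=n/D$. We first prove that
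$$
G:=g_0(z)-q_0(z)\ \ge\ \max\{18D,\ 108\,n/N\}. \tag{7}
$$

*Case $|u|\le K$.* Consider the ladder whose index $\tau$ is an integer nearest to $u$. If an interior rung $i$ minimized $z_i-p_i$, then (4) would give $B_i(z)=c$. This is impossible, because $B_i(z)$ is the coordinate of $L(z)-z-\rho$ at that rung.

The minimum is therefore attained at an end rung, where it equals $-|u-\tau|\ge-1/2$. Consequently
$$
G\ge z(\tau,0)\ge DN^2-\tfrac12\ge DN^2/2 .
$$
Since $\varepsilon^\star\le\kappa^{-1/3}\le1$, we have $N\ge6$ and $N^3\ge216\kappa$. These give (7).

*Case $|u|>K$.* Then $2U>K\ge36RD/(\varepsilon^\star)^2$, so $\varepsilon^\star>\sqrt{RD/U}$. The definition of $\varepsilon^\star$ now implies $\varepsilon^\star\le R^{1/3}\kappa^{-2/3}$, and hence $N\ge6R^{-1/3}\kappa^{2/3}$. Therefore
$$
G\ge\theta K\ge\frac{RDN^2}{\kappa}\ge\max\Big\{36D(R\kappa)^{1/3},\ \frac{216\,n}{N}\Big\},
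$$
which again gives (7).

It remains to follow this gap along the chain. An unmarked state $s$ in layer $j$ has gain $0$, so $z(s)\le q_{j-1}(z)+c$. Every pair contains such a state, and thus $q_j(z)\le q_{j-1}(z)+c$.

A marked state $s$ has gain $\theta$, so $z(s)\ge g_{j-1}(z)-\theta-c$. Thus $g_j(z)\ge g_{j-1}(z)-\theta-c$. Summing over the layers and using (7),
$$
g_{n+1}(z)-q_{n+1}(z)\ge G-(n+1)(\theta+2c)\ge G-2D-\frac{4n}{7N}>0. \qquad∎
$$

### C.3 Proof of Lemma 2.5

Suppose $V$ opens layer $j$. Then every marked state of that layer has value greater than $q_j(V)$, which is at least the minimum over its own pair. So the marked state is strictly the larger one in each of the $W$ pairs. If $V$ is independent of the marks in layer $j$, this has probability at most $2^{-W}$.

Condition on the algorithm's internal randomness, and assume without loss of generality that it makes exactly $n$ queries. For $t\ge1$, let $L^{[t]}$ be obtained from $L$ by replacing $g_j$ with $q_j$ for all $j\ge t$. This operator depends only on the marks in layers $1,\dots,t$.

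Consider a simulated run in which the $t$th query $V_t$ is answered by $L^{[t]}(V_t)$, and call its output $V_{n+1}$. If the algorithm is undefined on some sequence of answers, extend it arbitrarily. By induction, $V_t$ depends only on the marks in layers $1,\dots,t-1$.

By a union bound, with probability at least $1-(n+1)^22^{-W}\ge9/10$, no $V_t$ opens a layer $j$ with $t\le j\le n+1$. On this event $L^{[t]}(V_t)=L(V_t)$ for every $t\le n$. The simulated run is then the true run, and its output does not open layer $n+1$. ∎

### C.4 Proof of Theorem 2.1

Multiplying all rewards by $\lambda>0$ replaces $L$ with $V\mapsto\lambda L(V/\lambda)$. This multiplies $L(0)$, the gain and the deviation by $\lambda$. The error of $\lambda z$ for the new operator is $\lambda$ times the error of $z$ for the old one. A query to either operator simulates a query to the other.

*Games.* Take the game of Section 2.2 and $\lambda=1/2$. By Lemma 2.3, the scaled game lies in $\mathcal G(D,R)$. Apply Lemmas 2.4 and 2.5 to twice the algorithm's output. With probability at least $9/10$, the output has norm greater than $U$ or error at least
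$$
\frac c2=\frac1{14N}\ge\frac{\varepsilon^\star}{98},
$$
where we used $N\le7/\varepsilon^\star$. Since $\varepsilon^\star\ge(D/n)^{2/3}$, the number of states is $O(KN+nW)=O(Rn^2)$.

*Robust MDPs.* Let $R=1$, and let $L\in\mathcal G(D,1)$ be the scaled game just obtained, with $3U$ in place of $U$. This replacement decreases $\varepsilon^\star$ by a factor of at most $2$. On the state space $\mathcal S\times\{0,+,-\}$ define
$$
\widetilde L(V)(s,\pm)=\pm1+V(s,0),
$$
$$
\widetilde L(V)(s,0)=\max_a\min_b\ P_{sab}\Big[\tfrac{1+r(s,a,b)}2\,V(\cdot,+)+\tfrac{1-r(s,a,b)}2\,V(\cdot,-)\Big].
$$
This is a robust MDP with rewards in $[-1,1]$. If $V(\cdot,\pm)=y\pm1$, then $\widetilde L(V)(\cdot,0)=L(y)$. For $k\ge1$, its $k$th VI iterate is therefore $x_{\lfloor k/2\rfloor}$ on copy $0$ and $x_{\lfloor(k-1)/2\rfloor}\pm1$ on copies $\pm$. Its gain is $\rho/2$ on every copy, and its deviation is at most $D+2\le3D$.

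Write $\overline V=(V(\cdot,+)+V(\cdot,-))/2$. The only coordinates of $\widetilde L$ that depend on the marks are $(s,0)$ for $s$ in the chain. There the rewards of $L$ vanish, so $\widetilde L(V)(s,0)=L(\overline V)(s)$. One query to $L$ thus simulates one query to $\widetilde L$.

Suppose $z$ has error $\eta$ for $\widetilde L$, and put $y=z(\cdot,0)-\rho/2$. The coordinates in copies $\pm$ give $\|z(\cdot,\pm)-(y\pm1)\|_\infty\le\eta$. It follows that
$$
\|\widetilde L(z)(\cdot,0)-L(y)\|_\infty\le\eta\qquad\text{and}\qquad\|\overline z-y\|_\infty\le\eta .
$$
The coordinates in copy $0$ give $\|\widetilde L(z)(\cdot,0)-y-\rho\|_\infty\le\eta$. Hence, for the operator $L$, the vector $y$ has error at most $2\eta$ and $\overline z$ has error at most $4\eta$. Also $\|\overline z\|_\infty\le\|z\|_\infty$.

By the result for games, with probability at least $9/10$ either $\|z\|_\infty>3U$ or $\eta\ge\varepsilon^\star/800$. Scaling $\widetilde L$ by $\lambda=1/3$ completes the proof. ∎

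### C.5 Proof of Corollary 2.2

Since $\|L(z)\|\le\|z\|+1$, methods based on convex combinations satisfy $\|z_n\|\le n$.

For Algorithm 1 with $u=n$, we have $z_0=x_n$ and $\|L(z_0)-\widehat\rho-z_0\|\le2$. Inequality (8) below, with $y=z_0$, gives $\|z_n\|\le n+2n/3$.

In both cases, apply Theorem 2.1 with $2n$ queries, $R=1$ and $U=4n$. For these parameters $\varepsilon^\star\ge\sqrt{D/(4n)}$. ∎

## D Proofs of the upper bounds

### D.1 Proof of Lemma 3.1

Let $F=L-\widehat\rho$. For any point $y$, put $\Delta=\|z_0-y\|$ and $\eta=\|F(y)-y\|$. Nonexpansiveness gives
$$
\|z_{t+1}-y\|\le(1-\beta_{t+1})\Delta+\beta_{t+1}(\|z_t-y\|+\eta).
$$
Since $\beta_{t+1}(t/3+1)=(t+1)/3$, induction yields
$$
\|z_t-y\|\le\Delta+t\eta/3. \tag{8}
$$
Consequently $\|F(z_t)-z_0\|\le C:=2\Delta+(n+3)\eta/3$ for all $t\le n$.

We claim that $\|z_t-z_{t-1}\|\le2C/(t+2)$ for $1\le t\le n$. For $t=1$ the left side is at most $C/3$. The induction step follows from the identity
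$$
z_{t+1}-z_t=(\beta_{t+1}-\beta_t)(F(z_t)-z_0)+\beta_t(F(z_t)-F(z_{t-1}))
$$
and the inequality $\frac1{(t+2)(t+3)}+\frac t{(t+2)^2}\le\frac1{t+3}$. Therefore
$$
\|F(z_n)-z_n\|\le(1-\beta_n)C+\beta_n\|z_n-z_{n-1}\|\le\frac{4C}{n+2}\le\frac{8\Delta}n+2\eta .
$$

Now let $y$ solve (5). Since $\|\widehat\rho-\rho\|\le D/n$, we have
$$
\Delta\le\delta+\frac{uD}n,\qquad \eta\le\frac\delta m+\frac Dn,\qquad \operatorname{err}(z_n)\le\|F(z_n)-z_n\|+\frac Dn .
$$
Together these give $\operatorname{err}(z_n)\le E$. Finally, (8) gives
$$
\|z_n-u\rho\|\le2\delta+\frac{uD}n+\frac{n\delta}{3m}+\frac D3\le\frac{nE}4. \qquad∎
$$

### D.2 Proof of Lemma 3.2

**Part (a).** Because the rewards lie in $[-R,R]$,
$$
\|L(tx)-tL(x)\|\le(1-t)R\qquad\text{for all }x\text{ and }0<t\le1 .
$$
For $j\ge u$ let $\xi_j=(u/j)x_j$. Then $\|\xi_j-u\rho\|\le D$ and $\|L(\xi_j)-(u/j)x_{j+1}\|\le R(1-u/j)$. Moreover, the vector
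$$
\frac uj\,x_{j+1}-\xi_{j+1}=\frac uj\cdot\frac{x_{j+1}}{j+1}
$$
is within $D/u+(1-u/j)$ of $\rho$. Since $R\ge1$, we obtain
$$
\|L(\xi_j)-\rho-\xi_{j+1}\|\le\eta_j:=\frac{2R(j-u)+D}{u}.
$$

Let $y$ solve (5), and put $\delta=\delta(u,m)$ and $a_j=\|y-\xi_j\|$. Then
$$
a_{j+1}\le(1-\gamma)D+\gamma a_j+\eta_j,\qquad\text{that is,}\qquad a_{j+1}-D\le\gamma(a_j-D)+\eta_j .
$$
Iterate this $m$ times, starting from $j=u$. Using $|a_j-\delta|\le D$ and $\gamma^m\le1/2$, we get
$$
\delta-2D\le\frac\delta2+\frac{Rm(m-1)+mD}{u}.
$$
Our choice of $m$ satisfies $m\le u$ and $m(m-1)\le2Du/R$. The last fraction is therefore at most $3D$, and $\delta\le10D$.

**Part (b).** Let $y$ solve (5) with $u=m=n$. Put $w=y-n\rho$ and $\delta=\|w\|$, so that $L(y)=y+\rho+w/n$. Let $\phi_j=\|y-x_j\|$, and note that $|\phi_{j+1}-\phi_j|\le1$. By the Hahn–Banach theorem there is a linear functional $f_j$ of norm at most $1$ with $f_j(y-x_j)=\phi_j$.

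Fix integers $I,J\ge1$. For $j\ge1$, nonexpansiveness and (1) give, respectively,
$$
\phi_{j-1}\ge f_j(L(y)-x_j)=\phi_j+f_j(\rho)+\frac{f_j(w)}n,
$$
$$
\phi_{j+I}\ge f_j(y-x_{j+I})\ge\phi_j-If_j(\rho)-2D .
$$
Eliminating $f_j(\rho)$,
$$
\frac{f_j(w)}n\le\phi_{j-1}-\phi_j+\frac{\phi_{j+I}-\phi_j+2D}{I}. \tag{9}
$$

Sum (9) over $j=n+1,\dots,n+J$. The right side telescopes to
$$
\frac1I\sum_{i=1}^I\big[(\phi_{n+J+i}-\phi_{n+J})-(\phi_{n+i}-\phi_n)\big]+\frac{2DJ}I\ \le\ I+1+\frac{2DJ}I .
$$
For these indices, $w$ and $y-x_j$ differ by $\|x_j-n\rho\|\le J+D$. Thus $f_j(w)\ge\delta-2(J+D)$, and
$$
\delta\le2J+2D+n\Big(\frac{I+1}J+\frac{2D}I\Big).
$$

Let $\epsilon=(D/n)^{1/3}$, $J=\lceil n\epsilon\rceil$ and $I=\lceil n\epsilon^2\rceil$. Since $n\epsilon\ge n\epsilon^2\ge D\ge1$, the four terms are at most $4n\epsilon$, $2n\epsilon$, $3n\epsilon$ and $2n\epsilon$. Hence $\delta\le11n\epsilon$.

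**Part (c).** For $u=m=n$, equation (5) reads $y=\gamma L(y)$. So $y=\gamma V_\gamma^\star$, where $V_\gamma^\star$ is the optimal discounted value. Also $n\rho=\gamma\rho/(1-\gamma)$. It therefore suffices to prove that
$$
-2D\le V^\star_\gamma-\frac{\rho}{1-\gamma}\le D .
$$

Under any policy, the expected reward over the first $k$ steps is at most $x_k\le k\rho+D$. Summation by parts gives the upper bound:
$$
V_\gamma^\star\le(1-\gamma)\sum_{k\ge1}\gamma^{k-1}(k\rho+D)=\frac\rho{1-\gamma}+D .
$$

For the lower bound, let $e_k=x_k-k\rho$ and let $w=\limsup_k e_k$ coordinatewise, so that $\|w\|_\infty\le D$. We have
$$
e_{k+1}(s)=\max_a\big\{r(s,a)-\rho(s)+P_{sa}e_k+k(P_{sa}\rho-\rho(s))\big\}.
$$
For each $s$, choose a subsequence along which $e_{k+1}(s)\to w(s)$ and a single action $\pi(s)$ attains the maximum. Since $(e_k)$ is bounded, we must have $P_\pi\rho=\rho$. Passing to the limit then gives $r_\pi\ge\rho+(\mathrm{Id}-P_\pi)w$. Hence
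$$
V_\gamma^\star\ge(\mathrm{Id}-\gamma P_\pi)^{-1}r_\pi\ge\frac\rho{1-\gamma}+w-(1-\gamma)P_\pi(\mathrm{Id}-\gamma P_\pi)^{-1}w .
$$
The matrix $(1-\gamma)P_\pi(\mathrm{Id}-\gamma P_\pi)^{-1}$ is stochastic, so the right side is at least $\rho/(1-\gamma)-2D$. ∎

### D.3 Proofs of Theorem 3.3 and Corollary 3.4

With $m$ as in Lemma 3.2(a) and $u\ge n$, the quantity $E$ of Lemma 3.1 satisfies
$$
E\le\frac{83D}n+20\sqrt{\frac{RD}u}+\frac{8uD}{n^2}\le20\sqrt{\frac{RD}u}+\frac{91uD}{n^2}.
$$
With $u=m=n$, Lemma 3.2(b) gives
$$
E\le110\Big(\frac Dn\Big)^{1/3}+\frac{11D}n\le121\Big(\frac Dn\Big)^{1/3}.
$$
This proves Theorem 3.3.

For Corollary 3.4, output $0$ if $131\varepsilon^\star\ge2$, since $\operatorname{err}(0)\le2$. Otherwise run Algorithm 1. If $\varepsilon^\star=(D/n)^{1/3}$, take $u=n$. If not, take
$$
u=\big\lfloor\min\{n(Rn/D)^{1/3},\,U/2\}\big\rfloor\ge n .
$$
This integer is at least half of the minimum inside the floor. Hence $\sqrt{RD/u}\le2\varepsilon^\star$ and $uD/n^2\le\varepsilon^\star$.

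In both cases $E\le131\varepsilon^\star<2$. By Lemma 3.1, $\|z_n\|_\infty\le u+n/2\le2u\le U$. ∎

### D.4 Proof of Theorem 3.5

Lemmas 3.1 and 3.2(c), with $u=m=n$, give $\operatorname{err}(z_n)\le31D/n$ and $\|z_n-n\rho^\star\|_\infty\le8D$.

Since $\pi$ is greedy, $r_\pi+P_\pi z_n=L(z_n)\ge z_n+\rho^\star-31D/n$. Also $r_\pi\le x_1\le\rho^\star+D$. Therefore $z_n-P_\pi z_n\le32D$, and
$$
0\le n(\rho^\star-P_\pi\rho^\star)\le32D+16D=48D .
$$
Corollary 2.2 of Zurek and Chen (2025) gives, for every deterministic policy $\pi$ and every vector $z$,
$$
\|\rho^\star-\rho^\pi\|_\infty\le\mathsf T_{\rm drop}\,\|\rho^\star-P_\pi\rho^\star\|_\infty+\|r_\pi+P_\pi z-z-\rho^\star\|_\infty .
$$
Taking $z=z_n$ completes the proof. ∎
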